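# The exact competitive ratio of Bandits with Knapsack under adversarial rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Bandits with Knapsack (BwK) problem in which every action costs at least $c>0$, an adversary sets the rewards, and play continues until a budget $B$ is spent. This has been regarded as the easy case of adversarial BwK, with $O(\sqrt B)$ regret. We show that no constant competitive ratio is possible, even when the costs are fixed and known, and we find the optimal ratio. For stochastic costs and any number of resources, it grows as $\log_2\ln B$. We determine it up to an additive $o(1)$: it is the suitably interpolated number of steps that the map $u\mapsto ue^{1-u}$ needs to carry $c$ close to $1$. A new algorithm, Relay.BwK, attains this ratio with bandit feedback. We also show that no algorithm is optimal in both the stochastic and the adversarial setting, and we find the asymptotic trade-off between the two. Finally, we obtain the exact ratio for a player with a larger budget $\beta B$, under both stochastic and adversarial costs. Sublinear regret is possible if and only if $\beta\ge 1+\ln(1/c)$ in the first case and $\beta\ge 1/c$ in the second.

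## 1 Introduction

In a Multi-Armed Bandit problem, a player repeatedly selects one of $K$ actions and observes only the outcome of that action. Bandits with Knapsack (BwK) adds a budget: each action consumes resources, and the game ends when one of them runs out. In many applications the player cannot skip a round for free. A sensor drains its battery even in its cheapest mode, and a firm pays its running costs even when it does little. In the basic model of this situation every cost is at least $c=c_{\min}>0$, and the budget alone determines the length of the game.

When rewards and costs are i.i.d., this model is well understood. The regret is $O(\log B)$ on a fixed instance (Tran-Thanh et al., 2012; Ding et al., 2013) and $\tilde O(\sqrt{KB})$ in the worst case (Badanidiyuru et al., 2018).

For the adversarial setting, Rangi et al. (2019), building on Zhou and Tomlin (2018), state a regret bound of $O(\sqrt{BK\log K/c^3})$. They also propose a single algorithm for both settings. Later work cites these results as evidence that the model is much easier than general adversarial BwK (Immorlica et al., 2022; Fikioris and Tardos, 2023). However, the adversarial bound does not hold, as a two-action example in Section 2 shows. The questions of Rangi et al. therefore need new answers. What can a player guarantee against adversarial rewards? Can the same player also be optimal in the stochastic setting?

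We make three contributions.

First, we determine the optimal competitive ratio for adversarial rewards and stochastic costs. It diverges as $\log_2\ln B$, and our upper and lower bounds differ by $o(1)$. The upper bound holds with unknown cost distributions, bandit feedback and any number $d$ of resources. The lower bound needs only one resource with fixed, known costs.

Second, we show that optimal guarantees for the two settings cannot be combined. To first order, the best compromise is to toss a coin between two specialized algorithms before the game starts.

Third, we determine the optimal ratio when the player has $\beta>1$ times the budget of the benchmark, for both stochastic and adversarial costs. This gives the exact amount of extra budget that restores the regret bound stated by Rangi et al.

All three results are expressed through one explicit function $\Gamma$, defined in Section 3. Table 1 compares them with earlier work.

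| Setting | Upper bound | Lower bound |
|---|---|---|
| Free action, horizon $T$, adversarial costs (Kesselheim and Singla, 2020) | $O(\log d\log T)$ | $\Omega(\log d\log T)$ |
| Costs at least $c$, $d=1$ (Rangi et al., 2019) | $1$ (refuted in Section 2) | |
| Stochastic costs, $\beta=1$, any $d$ (this work) | $\Gamma(B^{-\delta})=\log_2\ln B+O(1)$ | $\Gamma(B^{-\delta})-o(1)$ |
| Stochastic costs, $\beta>1$, any $d$ (this work) | $\Gamma(0)$, which is $1$ iff $\beta\ge1+\ln\frac1c$ | $\Gamma(0)-o(1)$ |
| Adversarial costs, $\beta>1$, $d=1$ (this work) | $\Gamma(0)$, which is $1$ iff $\beta\ge\frac1c$ | $\Gamma(0)-o(1)$ |

*Table 1: Competitive ratios under adversarial rewards. Our bounds are for fixed $c$, $\beta$ and $\delta$, with additive loss $B^{1-\delta}$. The function $\Gamma$ depends on the cost model.*

### 1.1 Related Work

The closest results concern adversarial BwK with a horizon $T$ and a free "null" action. Immorlica et al. (2022) proved that the ratio is $\Theta(\log T)$ for one resource, and Kesselheim and Singla (2020) found the dependence on $d$. Castiglioni et al. (2022) obtained the ratio $T/B$ together with sublinear stochastic regret. Fikioris and Tardos (2023) interpolated between the two settings. These algorithms use the null action to wait without spending, which our model does not allow.

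Sublinear regret is possible against weaker benchmarks. Examples are decisions that satisfy stochastic constraints over the whole horizon (Yu et al., 2017) and strategies that stay close to a given spending plan (Stradi et al., 2025; Braverman et al., 2025, 2026). We use the standard benchmark, which may exhaust its budget at any time.

Several of our tools come from this literature. Our subroutines play a repeated Lagrangian game, as in Immorlica et al. (2022) and Castiglioni et al. (2022), with a time-varying spending target as in Stradi et al. (2025). Our lower bound uses increasing rewards that stop at an unknown time, as in one-way trading (El-Yaniv et al., 2001) and in Immorlica et al. (2022). The new elements are the division of time by a recursion, its fractional version, and the packing argument which shows that this division is exactly optimal.

## 2 Problem Formulation

There are $K\ge2$ actions and $d\ge1$ resources. At round $t$, action $i$ has a reward $r_t(i)\in[0,1]$ and a cost vector $c_t(i)=(c_{t,j}(i))_{j\le d}\in[0,1]^d$. The first resource satisfies $c_{t,1}(i)\ge c$ for a known $c\in(0,1)$. The model of Rangi et al. is the case $d=1$.

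The player has a budget $\beta B$ for each resource, where $B\ge1$ and $\beta\ge1$. The usual problem is $\beta=1$. At round $t$ the player selects $i_t$ and observes $r_t(i_t)$ and $c_t(i_t)$. The game ends, with no reward for that round, as soon as the total cost on some resource exceeds the budget. The gain $G(\mathcal A)$ of an algorithm $\mathcal A$ is its expected total reward.

The rewards are an arbitrary sequence fixed before the game. We consider two models for the costs.

- **Stochastic costs.** The arrays $(c_{t,j}(i))_{i,j}$ are i.i.d. over $t$, with an unknown distribution. Fixed costs are a special case.
- **Adversarial costs.** Here $d=1$, and the costs are an arbitrary sequence fixed before the game.

For a distribution $p$ over actions, let $G(p)$ be the gain from drawing each action independently from $p$ with budget $B$. The benchmark is $\mathrm{OPT}=\sup_pG(p)$, and the regret is $\mathrm{OPT}-G(\mathcal A)$. An algorithm is **$(\gamma,A)$-competitive** if, on every instance,
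$$G(\mathcal A)\ge \mathrm{OPT}/\gamma-A .$$
For a fixed $\delta\in(0,1/2)$, the optimal ratio $\gamma^*$ is the infimum of the $\gamma$ for which a $(\gamma,B^{1-\delta})$-competitive algorithm exists. All our lower bounds also hold against the best fixed action.

**Regret is linear.** We adapt the spend-or-save example of Immorlica et al. (2022). Let $\beta=1$, let $B$ be an integer, and let actions 1 and 2 cost $1$ and $1/2$. Action 1 pays $1/2$ in rounds $1,\dots,B$. In the first instance, nothing else pays. In the second, action 2 also pays $1$ in rounds $B+1,\dots,2B$.

Let $m$ be the expected number of plays of action 1 in the first $B$ rounds, which is the same in both instances. In expectation, the player can then afford at most $B-m$ further rounds. The two regrets are at least $(B-m)/2$ and $m/2$, so one of them is at least $B/4$.

This contradicts Theorems 1 and 4 in the arXiv version of Rangi et al. (2019). Their proofs assume that the player and the best action stop within $K/c$ rounds of each other. Here the two actions stop $B$ rounds apart.

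## 3 Adversarial BwK

This section presents Relay.BwK and shows that its competitive ratio is optimal.

No fixed distribution lasts more than $H=B/c$ rounds. To motivate the definitions, measure time in units of $H$ and cost in units of $B$. With stochastic costs, a distribution that is still playing at time $u$ spends at rate at most $\min\{1/c,1/u\}$. With adversarial costs, its current rate can be as large as $1/c$. Accordingly, let
$$F(u)=\int_0^u\min\Big\{\frac1c,\frac1v\Big\}\,dv\quad\text{(stochastic costs)},\qquad F(u)=\frac uc\quad\text{(adversarial costs)},$$
and let $W(u)=F(u)-u$. On $[0,1)$ we have $F'>1$, so $W$ is strictly increasing on $[0,1]$.

Suppose that the player spends at the lowest rate until time $u$, and then at rate $F'$. This rate is enough to keep up with every distribution that is still playing. The budget then lasts until time
$$\varphi(u)=F^{-1}\big(\beta+W(u)\big).$$
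Let $u_1=\varphi(0)$. For stochastic costs, $u_1=ce^{\beta-1}$ and $\varphi(u)=ue^{\beta-u}$ for $u\ge c$. For adversarial costs, $u_1=c\beta$ and $\varphi(u)=u+c(\beta-u)$.

If $u_1<1$, we interpolate the orbit of $0$ under $\varphi$ by
$$W(U(x))=xW(u_1)\quad(0\le x\le1),\qquad U(x+1)=\varphi(U(x))\quad\text{while }U(x)<1, \tag{1}$$
where $U(x)\in[0,u_1]$ in the first equation. The function $U$ is continuous and strictly increasing. Define
$$\Gamma(\varepsilon)=\min\{x\ge1:\ U(x)\ge1-\varepsilon\}, \tag{2}$$
and set $\Gamma\equiv1$ if $u_1\ge1$. On $[0,1]$ we have $\varphi(u)>u$, except when $u=\beta=1$. Hence $\Gamma(\varepsilon)$ is finite for $\varepsilon>0$, and also for $\varepsilon=0$ when $\beta>1$.

Relay.BwK divides the game into $\Gamma$ windows and competes in one of them, chosen at random. Let
$$\Phi(t)=BF(t/H),\qquad b(t)=\Phi'(t).$$
Thus $b(t)=\min\{1,B/t\}$ for stochastic costs and $b(t)=1$ for adversarial costs.

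The algorithm has two kinds of subroutine. Each runs its own copies of EXP3.P and Hedge, tuned for $\lfloor H\rfloor$ rounds and updated only on the rounds that it plays. After round $\lfloor H\rfloor$ they act arbitrarily.

- A **saver** spends as little as possible. Hedge maintains a distribution $y_t$ on the resources, and resource $j$ gains $c_{t,j}(i_t)$. EXP3.P selects $i_t$ and gains $1-\langle y_t,c_t(i_t)\rangle$.
- The **spender** collects reward while spending at rate $b(t)$. Hedge maintains $y_t$ on $\{0,1,\dots,d\}$. Index $0$ gains $0$, and index $j\ge1$ gains $c_{t,j}(i_t)-b(t)$. EXP3.P selects $i_t$ and gains $\frac12\big(1+c\,r_t(i_t)-\langle y_t,c_t(i_t)\rangle\big)$, where the inner product is over $j\ge1$.

Write $\Gamma(\varepsilon)=N+\theta$, with $N$ an integer and $\theta\in[0,1)$. Let $\sigma_1=\Phi^{-1}(\beta B)$, and **mark** each round $t\le\sigma_1$ independently with probability $\theta$.

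In the **reference run**, a first saver plays the marked rounds and a second saver plays all other rounds. Let $Z(s)$ be the largest consumption of any resource in rounds $t\le s$ of this run. Let $Y(s)$ be the same quantity for the first saver alone. The remaining window endpoints are the real numbers defined by
$$\Phi(\sigma_2)=\Phi(\sigma_1)+\big(\theta\beta B-Y(\sigma_1)\big)_+,\qquad \Phi(\sigma_{k+1})=\Phi(\sigma_k)+\big(\beta B-Z(\sigma_k)\big)_+\quad(k\ge2). \tag{3}$$
A player who follows the reference run knows $\sigma_{k+1}$ by time $\sigma_k$.

> **Algorithm 1: Relay.BwK($\varepsilon$)**
>
> 1. Draw the marks.
> 2. Draw a plan $k$. Plan $0$ has probability $\theta/\Gamma(\varepsilon)$, and each of the plans $1,\dots,N$ has probability $1/\Gamma(\varepsilon)$.
> 3. If $k=0$, the spender plays every round.
> 4. If $k=1$, the first saver plays the marked rounds and the spender plays the others.
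> 5. If $k\ge2$, follow the reference run in rounds $t\le\sigma_k$. The spender plays every later round.

**Theorem 1.** *In either cost model, let $\varepsilon\in(0,1)$, or let $\varepsilon=0$ and $\beta>1$. The gain of Relay.BwK is at least*
$$\frac{\mathrm{OPT}-\varepsilon B/c}{\Gamma(\varepsilon)}-O\Bigg(\sqrt{\frac{B\,(K\ln K+\ln(d+1))}{c^3}}\Bigg),$$
*where the implied constant is absolute.*

*Proof outline.* Each plan collects nearly the reward of the best distribution within its own window. Plans $0$ and $1$ share the first window in proportions $\theta$ and $1-\theta$, so every round up to $\sigma_{N+1}$ is covered with probability $1/\Gamma$. The savers spend little more than any fixed distribution. Comparing (3) with (1) then shows that the windows cover all but about $\varepsilon B/c$ rounds of that distribution's lifetime. The full proof is in Section 7.1. ∎

The next theorem shows that no algorithm can do better.

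**Theorem 2.** *In either cost model, suppose that $u_1<1$. There is a constant $L=L(c,\beta)$ with the following property. Let $0<\varepsilon<1-u_1$, let $n\ge2$ be an integer, and put $M=\lfloor n\Gamma(\varepsilon)\rfloor$. If the costs are adversarial and $\beta>1$, assume also that $n\ge2\beta/\varepsilon$. If $K\ge M$, $A\ge1$ and $2An^{M+1}\le\varepsilon B$, then every $(\gamma,A)$-competitive algorithm has*
$$\gamma\ \ge\ \frac{M}{n+L}\ \ge\ \Gamma(\varepsilon)-\frac{L\,\Gamma(\varepsilon)+1}{n}.$$
*This holds even if the player knows all costs in advance and sees the rewards of each round before acting. In the stochastic cost model, the hard instances have fixed costs.*

*Proof outline.* Cut time into $M$ blocks at the points $U(m/n)$. In block $m$, only action $m$ pays. The value of the blocks grows geometrically until the adversary stops paying, so the player must collect about a fraction $1/\gamma$ of every block. A packing argument shows that no run can collect more than $n+O(1)$ blocks in total. The full proof is in Section 7.2. ∎

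Together, the two bounds give our main result.

**Theorem 3.** *Consider stochastic costs with $\beta=1$. Fix $c\in(0,1)$ and $\delta\in(0,1/2)$, and let $B\to\infty$ with $(\ln\ln B)^4\le K\le B^{o(1)}$ and $d\le B$. Then*
$$\gamma^*=\Gamma(B^{-\delta})+o(1).$$
*Moreover, for large $B$ and with an absolute constant in the $O(1)$,*
$$\Gamma(B^{-\delta})=\log_2\frac{\delta\ln B}{\ln\frac{e}{1-c}}+\ln\frac1c+O(1).$$

The proof is in Section 7.3. The ratio does not depend on the number of resources.

The double logarithm arises because $\varphi(u)=ue^{1-u}$ has derivative zero at its fixed point $u=1$. Each window therefore roughly squares the fraction of time left uncovered. For example, if $c=1/2$, then $\Gamma(10^{-6})<5$.

With adversarial costs and $\beta=1$, each window only multiplies this fraction by $1-c$. In the same example, $\Gamma(10^{-6})$ is then about $20$. Theorem 1, together with Theorem 2 for $n=2$ and $\varepsilon$ a small negative power of $B$, gives $\gamma^*=\Theta(\log B)$ in that case, when $\ln B\le K\le B^{o(1)}$. Stochastic costs thus improve the ratio exponentially.

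## 4 The limits of one algorithm for both stochastic and adversarial BwK

In this section $\beta=1$ and $d=1$. An instance is **fully stochastic** if its rewards and costs are i.i.d. over rounds. For $\lambda\in[0,1]$, call an algorithm **$\lambda$-consistent** if its gain is at least $\lambda\,\mathrm{OPT}-B^{1-\delta}$ on every fully stochastic instance.

The two settings make conflicting demands. If an expensive action has the best reward per unit cost, a stochastic algorithm should spend the budget on it and finish early. An adversarial algorithm must often stay in the game almost until round $H$.

**Theorem 4.** *Let $c$, $\delta$ and $K$ be as in Theorem 3.*

*(a) If an algorithm is $\lambda$-consistent and is $(\gamma,B^{1-\delta})$-competitive for adversarial rewards and stochastic costs, then*
$$\lambda+\frac{\log_2\ln B}{\gamma}\le1+o(1).$$
*For every $\lambda\in[0,1)$, some $\lambda$-consistent algorithm attains $\gamma=(1+o(1))\log_2\ln B/(1-\lambda)$.*

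*(b) For every $1$-consistent algorithm, there is an instance with fixed costs on which $\mathrm{OPT}=\Omega(B)$ and the gain is $O(B^{1-\delta/2})$. This part holds for every $K\ge2$.*

*Proof outline.* All but a bounded number of the windows lie very close to round $H$. We make the instance look fully stochastic until then, with an expensive best action. A $\lambda$-consistent player reaches the late windows with probability at most about $1-\lambda$. The full proof is in Section 7.4. ∎

Thus an algorithm with worst-case stochastic regret $\tilde O(\sqrt B)$ loses a polynomial factor against adversarial rewards.

## 5 BwK with a larger budget

We now fix $\beta>1$. The ratio is then bounded, and we can identify it in both cost models.

**Theorem 5.** *Fix $c\in(0,1)$, $\beta>1$ and $\delta\in(0,1/2)$. Let $B\to\infty$ and $K\to\infty$, with $K\le B^{o(1)}$ and $d\le B$. In either cost model,*
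$$\gamma^*\to\Gamma(0).$$
*Let $\beta^*=1+\ln(1/c)$ for stochastic costs and $\beta^*=1/c$ for adversarial costs. If $\beta\ge\beta^*$, then Relay.BwK has regret $O\big(\sqrt{B(K\ln K+\ln(d+1))/c^3}\big)$. If $\beta<\beta^*$, then every algorithm has regret $\Omega(B)$, with a number of actions that does not depend on $B$.*

*Proof.* Theorem 1 with $\varepsilon=0$ gives the upper bounds. Since $\beta^*=F(1)$, we have $u_1\ge1$, and hence $\Gamma(0)=1$, exactly when $\beta\ge\beta^*$. In that case $\gamma^*\ge1-o(1)$, as shown by the instance in which all actions pay $1$ in rounds $t\le B$ and nothing afterwards.

Now let $\beta<\beta^*$. Apply Theorem 2 with fixed $\varepsilon$ and $n$, and with $A=B^{1-\delta}$. Letting $B\to\infty$, then $n\to\infty$, and then $\varepsilon\to0$ gives $\liminf\gamma^*\ge\Gamma(0)$. Since $\Gamma(0)>1$, we can also fix $\varepsilon$ and $n$ with $M/(n+L)>1$. With $K=M$, no algorithm is then $(1,A)$-competitive for $A=\varepsilon B/(2n^{M+1})$ and large $B$. ∎

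For adversarial costs, (1) gives $\beta-U(N+\theta)=\beta(1-c)^N(1-c\theta)$. When $1<\beta\le1/c$, the optimal ratio is therefore $N+\theta$, where the integer $N$ and $\theta\in[0,1)$ solve
$$(1-c)^N(1-c\theta)=1-1/\beta .$$
For example, $c=1/2$ and $\beta=3/2$ give the ratio $5/3$.

## 6 Conclusion

We determined the optimal competitive ratio of BwK with adversarial rewards and no free action, up to an additive $o(1)$. The result covers stochastic costs for every $\beta\ge1$, and adversarial costs for every $\beta>1$. In each case the ratio is the hitting time of an explicit one-dimensional recursion. We also showed that the optimal stochastic and adversarial guarantees are incompatible, and found the asymptotic trade-off between them.

Two questions remain open. For adversarial costs with $\beta=1$, our bounds give the order of the ratio but not its leading constant. We also do not know the exact ratio for a fixed number of actions.

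## 7 Appendix

### 7.1 Proof of Theorem 1

Let $T=\lfloor H\rfloor$ and $D=\sqrt{T(K\ln K+\ln(d+1))}$. The symbol $\xi$ denotes a nonnegative random variable with $\mathbf E\xi=O(D)$, where the constant is absolute. It may change from line to line. We use three standard facts.

1. EXP3.P (Auer et al., 2002) can be tuned from $K$ and $T$ alone so that the following holds against any adaptive sequence of gains in $[0,1]$. For every $x>0$, its regret exceeds $5.15\sqrt{TK\ln K}+x\sqrt{TK/\ln K}$ with probability at most $e^{-x}$ (Bubeck and Cesa-Bianchi, 2012, Section 3.2). The same tail bound holds for the largest regret over all prefixes, because an adversary may set all gains to zero once the threshold is crossed. Hence the regret on every prefix is at most a single $\xi$.
2. Hedge with $m$ experts and gains in $[-1,1]$, tuned for $T$ rounds, has regret at most $\sqrt{2T\ln m}$ on every prefix (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).
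3. By Doob's inequality, a martingale that starts at $0$ and has $T$ increments of size $O(1)$ has expected maximum absolute value $O(\sqrt T)$.

Realize the reference run and all the plans with the same costs, the same marks and the same random bits for the savers. For the analysis, let each run continue after its budget is exhausted. The endpoints $\sigma_k$ are then common to all plans.

Fix a distribution $p$, and write $r_t(p)$ and $c_t(p)$ for the $p$-averages of the rewards and costs. Define the clock $X$ of $p$ as follows.

- For stochastic costs, $X(t)=\rho t/B$, where $\rho=\max_j\mathbf E\,c_{t,j}(p)\in[c,1]$.
- For adversarial costs, $X(t)=\frac1B\sum_{s\le t}c_s(p)$ at integers $t$, with linear interpolation in between.

Let $h$ solve $X(h)=1$. The slope of $X$ is at least $c/B$, so $h\le H$. In both models,
$$b(t)\ge c\quad\text{and}\quad\mathbf E\,c_{t,j}(p)\le b(t)\qquad\text{for all } j \text{ and all rounds }t\le h, \tag{4}$$
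$$\frac{d}{dt}\,BF(X(t))\ge b(t)\qquad\text{for almost all }t>0. \tag{5}$$
Indeed, for stochastic costs, $\rho=B/h\le\min\{1,B/t\}$ when $t\le h$, and the derivative in (5) is $\min\{\rho/c,B/t\}$. For adversarial costs, $b=1$ and the derivative is $BX'(t)/c\ge1$.

**Lemma 6.** $G(p)\le\sum_{t\le h}r_t(p)+O(D/c)$.

*Proof.* Take the resource that attains $\rho$, or the only resource if the costs are adversarial. When playing $p$, its consumption through round $t$ minus $BX(t)$ is a martingale. If $p$ completes $\tau\le T$ rounds, then $BX(\tau)\le B+\xi$, so $\tau\le h+\xi/c$. The rounds after $h$ therefore contribute at most $1+\xi/c$. ∎

**Lemma 7.** *There is a single $\xi$ such that $Z(s)\le BX(s)+\xi$ for all $s\le h$, and such that for all $s\le\min\{h,\sigma_1\}$,*
$$Y(s)\le\theta BX(s)+\xi,\qquad\sum_{t\le s,\ t\text{ unmarked}}b(t)\le(1-\theta)\beta B+\xi .$$

*Proof.* Sum over the rounds $t\le s$ played by one saver. The guarantees of Hedge and EXP3.P give
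$$\max_j\sum_t c_{t,j}(i_t)\le\sum_t\langle y_t,c_t(i_t)\rangle+\xi\le\sum_t\langle y_t,c_t(p)\rangle+\xi .$$
Given the past and the mark of round $t$, the mean of $\langle y_t,c_t(p)\rangle$ is at most $B(X(t)-X(t-1))$. Adding the bounds for the two savers and applying Doob's inequality gives the bound on $Z$.

Each round $t\le\sigma_1$ is marked with probability $\theta$, independently of the past. The same argument for the first saver alone therefore gives the bound on $Y$. The last bound follows from Doob's inequality and $\sum_{t\le\sigma_1}b(t)\le\Phi(\sigma_1)=\beta B$. ∎

Among the rounds $t\le h$, define the following sets:

- $S_0$ consists of the rounds $t\le\sigma_1$;
- $S_1$ consists of the unmarked rounds $t\le\sigma_2$;
- for $k\ge2$, $S_k$ consists of the rounds $\sigma_k<t\le\sigma_{k+1}$.

In plan $k$, the set $S_k$ is an initial segment of the rounds played by the spender.

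**Lemma 8.** *The total reward of plan $k$ is at least $\sum_{t\in S_k}r_t(p)-\xi/c$.*

*Proof.* Assume that $S_k$ is nonempty, and let $\bar s=\min\{h,\sigma_{k+1}\}$. Let $Q$ be the largest consumption of any resource by the savers in rounds $t\le\bar s$ of plan $k$. We first show that
$$Q+\sum_{t\in S_k}b(t)\le\beta B+\xi. \tag{6}$$
Since $b$ is nonincreasing and at most $1$, we have $\sum_{s<t\le s'}b(t)\le\Phi(s')-\Phi(s)+1$ for $s\le s'$. There are four cases.

- If $k=0$, then $Q=0$ and the sum is at most $\beta B$.
- If $k\ge2$, then $\sigma_{k+1}>\sigma_k$ and $Q=Z(\sigma_k)$. By (3), the sum is at most $\beta B-Q+1$.
- If $k=1$ and $\bar s>\sigma_1$, then $\sigma_2>\sigma_1$ and $Q=Y(\sigma_1)$. By Lemma 7 and (3), the sum is at most $(1-\theta)\beta B+\xi+(\theta\beta B-Q)+1$.
- If $k=1$ and $\bar s\le\sigma_1$, then Lemma 7 bounds $Q$ by $\theta B+\xi$ and the sum by $(1-\theta)\beta B+\xi$.

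This proves (6).

Next, for $s\le\bar s$, let $\sum^s$ denote a sum over $t\in S_k$ with $t\le s$. Define the overspending of the spender by
$$E(s)=\Big(\max_j\textstyle\sum^s\big(c_{t,j}(i_t)-b(t)\big)\Big)_+ ,$$
and put $g_t(i)=\sum_{j\ge1}y_{t,j}(c_{t,j}(i)-b(t))$. The guarantee of EXP3.P gives
$$c\,\textstyle\sum^s\big(r_t(i_t)-r_t(p)\big)\ge\sum^sg_t(i_t)-\sum^sg_t(p)-\xi .$$
The guarantee of Hedge gives $\sum^sg_t(i_t)\ge E(s)-\xi$. Whether the spender plays round $t$ is decided before the costs of that round are drawn. Hence (4) and Doob's inequality give $\sum^sg_t(p)\le\xi$. Therefore, simultaneously for all $s\le\bar s$,
$$\textstyle\sum^sr_t(i_t)\ge\sum^sr_t(p)+\big(E(s)-\xi\big)/c. \tag{7}$$

If no budget is exceeded by time $\bar s$, then (7) with $s=\bar s$ proves the lemma. Otherwise, let $\nu\le\bar s$ be the round at which the game ends. Through round $\nu$, the spender has consumed more than $\beta B-Q$ of some resource. By (6) and (4),
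$$E(\nu)\ge\sum_{t\in S_k,\,t>\nu}b(t)-\xi\ge c\sum_{t\in S_k,\,t>\nu}r_t(p)-\xi .$$
Insert this in (7) with $s=\nu$, and subtract $1$ for the unpaid round $\nu$. ∎

**Lemma 9.** $h-\sigma_{N+1}\le(\varepsilon B+N\xi)/c$.

*Proof.* Let $\xi$ be the variable of Lemma 7, and put $\eta=\xi/B$. We may assume that $\sigma_{N+1}<h$, so that $x_k=X(\sigma_k)<1$ for all $k\le N+1$.

By (5), $F(x_1)\ge\beta$, so $u_1\le x_1<1$. By (3), (5) and Lemma 7,
$$F(x_2)\ge F(x_1)+\theta(\beta-x_1)-\eta\ge\beta+\theta W(x_1)-\eta\ge F(U(1+\theta))-\eta .$$
The second step uses $(1-\theta)(F(x_1)-\beta)\ge0$. The third uses $W(x_1)\ge W(u_1)$ and (1). In the same way, for $2\le k\le N$,
$$F(x_{k+1})\ge F(x_k)+\beta-x_k-\eta=\beta+W(x_k)-\eta .$$

On $[0,1]$ we have $0\le W'\le F'$. So for $x,u\in[0,1]$ and $\Delta\ge0$, the inequality $F(x)\ge F(u)-\Delta$ implies $W(x)\ge W(u)-\Delta$. By induction,
$$F(x_{k+1})\ge F(U(k+\theta))-k\eta\qquad(1\le k\le N).$$
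Since $U(N+\theta)=\max\{u_1,1-\varepsilon\}\le1$ and $F'\ge1$ on $[0,1]$, we obtain $x_{N+1}\ge1-\varepsilon-N\eta$. The slope of $X$ is at least $c/B$, and the lemma follows. ∎

We now combine the lemmas. Each round of $S_0$ lies in $S_1$ with probability $1-\theta$. Each round in $(\sigma_1,\min\{h,\sigma_{N+1}\}]$ lies in exactly one $S_k$ with $k\ge1$. Writing $\Gamma=\Gamma(\varepsilon)$ and $G$ for the gain of Relay.BwK, Lemma 8 gives
$$\Gamma\,G\ge\mathbf E\sum_{t\le\min\{h,\sigma_{N+1}\}}r_t(p)-O(\Gamma D/c).$$
By Lemmas 9 and 6, the right side is at least $G(p)-\varepsilon B/c-O(\Gamma D/c)$. Dividing by $\Gamma$ and taking the supremum over $p$ proves Theorem 1. ∎

### 7.2 Proof of Theorem 2

Put $t_m=U(m/n)$ for $0\le m\le M$. Then $M\ge n$, $t_n=u_1$ and $t_M\le1-\varepsilon$. Let $w=W'=F'-1$, which is positive and nonincreasing on $[0,1)$. Define
$$\ell_m=t_m-t_{m-1},\qquad q_m=F(t_m)-F(t_{m-1}),\qquad a_m=W(t_m)-W(t_{m-1}).$$
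By (1), $a_1=\dots=a_n\le\beta/n$, and $F(t_m)=\beta+W(t_{m-n})$ for $m\ge n$. The latter identity gives
$$q_m=a_{m-n}\quad(m>n),\qquad\qquad\sum_{j=m-n+1}^ma_j=\beta-t_m\quad(m\ge n). \tag{8}$$
Block $J_m$ is the set of integers in $(t_{m-1}H,\,t_mH]$.

**Lemma 10.** *There is a constant $L_1=L_1(c,\beta)$ such that:*

1. *$a_1\ge a_2\ge\dots\ge a_M>0$;*
2. *$|J_m|\ge An^M$ for all $m\le M$;*
3. *$a_{m+1}\le(1+L_1/n)\,w(t_m)\,|J_m|/H$ for all $m<M$.*

*Proof.* **Part 1.** The function $\psi=1-1/F'$ is nonincreasing on $[0,1]$, with values in $[0,1)$, and $W'=\psi F'$. Hence
$$\psi(t_m)q_m\le a_m\le\psi(t_{m-1})q_m .$$
First, $a_{n+1}\le q_{n+1}=a_1=a_n$. For $m>n$, induction and (8) give $q_{m+1}\le q_m$. Therefore $a_{m+1}\le\psi(t_m)q_{m+1}\le\psi(t_m)q_m\le a_m$.

**Part 2.** By part 1 and (8), $a_{M-n+1}\ge(\beta-t_M)/n\ge\varepsilon/n$. We have $q_m=a_{m-n}$ for $m>n$ and $q_m\ge a_1$ for $m\le n$, so $q_m\ge\varepsilon/n$ for every $m$. Since $F'\le1/c$,
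$$H\ell_m\ge Hcq_m\ge\varepsilon B/n\ge2An^M .$$
Thus $|J_m|\ge H\ell_m-1$ is at least $An^M$, and also at least $(1-1/n)H\ell_m$.

**Part 3.** By the last bound, it suffices to prove $a_{m+1}\le(1+O(1/n))\,w(t_m)\ell_m$, with a constant that depends only on $c$ and $\beta$. For adversarial costs $w$ is constant, so $a_{m+1}\le a_m=w(t_m)\ell_m$.

For stochastic costs and $m>n$, we have $t_{m-1}\ge u_1\ge c$, so $q_m=\ln(t_m/t_{m-1})$. Then
$$\ell_{m+1}=t_m(e^{q_{m+1}}-1)\le t_m(e^{q_m}-1)=e^{q_m}\ell_m\le e^{\beta/n}\ell_m ,$$
and the claim follows from $a_{m+1}\le w(t_m)\ell_{m+1}$.

For stochastic costs and $m\le n$, we have $w(t_m)\ge w(u_1)>0$ and $\ell_m\le\beta/(n\,w(u_1))$. Since $w$ is $c^{-2}$-Lipschitz,
$$a_{m+1}\le a_m\le w(t_{m-1})\ell_m\le\Big(1+\frac{\beta}{n\,c^2\,w(u_1)^2}\Big)w(t_m)\ell_m .\qquad∎$$

**The instances.** Only the first resource is consumed. Actions beyond the first $M$ cost $c$ and never pay. In block $J_m$, action $m$ costs
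$$cF'(t_m)=c\,(1+w(t_m))\in[c,1].$$
In the stochastic cost model it has this cost in every round. In the adversarial cost model it costs $c$ outside $J_m$.

Let $V_m=An^m$. In instance $I_m$, for each $l\le m$, action $l$ pays $V_l/|J_l|$ in every round of $J_l$. All other rewards are zero. The rewards are at most $1$ by Lemma 10.

We check that always playing action $m$ completes block $J_m$ within budget $B$. For stochastic costs, the total cost is at most $(c/t_m)\,t_mH=B$.

For adversarial costs, the total cost is at most $B(t_m+a_m)+1$. Since $\varepsilon B\ge2$, it suffices to show that $a_m\le(1-t_m)/2$. If $\beta>1$, this follows from $a_m\le\beta/n\le\varepsilon/2$. If $\beta=1$ and $m\ge n$, then (8) gives $na_m\le1-t_m$. If $\beta=1$ and $m<n$, then $a_m=a_n$ and $t_m<t_n$, so the case $m=n$ applies.

Consequently, $\mathrm{OPT}\ge V_m$ on $I_m$.

For a run of the player, let $f_m\in[0,1]$ be the number of completed plays of action $m$ in $J_m$, divided by $|J_m|$.

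**Lemma 11.** *Every run satisfies $\sum_{l=1}^Mf_l\le n+L_1+2$.*

*Proof.* Let $m$ be the last block with $f_m>0$. If there is none, or if $m\le n$, the claim is immediate.

Otherwise, the player completes more than $t_{m-1}H$ rounds. Each costs at least $c$, and each play counted by $f_l$ costs an additional $c\,w(t_l)$. Dividing the budget constraint by $B=cH$ gives
$$\sum_lw(t_l)\frac{|J_l|}{H}f_l\le\beta-t_{m-1}.$$
By Lemma 10 and (8),
$$\sum_{l<m}a_{l+1}f_l\le\Big(1+\frac{L_1}n\Big)\sum_{j=m-n}^{m-1}a_j .$$
Put $a=a_{m-n}$. Then $a-a_j\le0$ for $j<m-n$, and $a-a_j\ge0$ for $j\ge m-n$. Hence
$$\begin{aligned}a\sum_{l<m}f_l&=\sum_{l<m}a_{l+1}f_l+\sum_{l<m}(a-a_{l+1})f_l\\&\le\Big(1+\frac{L_1}n\Big)\sum_{j=m-n}^{m-1}a_j+\sum_{j=m-n}^{m}(a-a_j)\ \le\ (n+1+L_1)\,a .\end{aligned}$$
Divide by $a$ and add $f_m\le1$. ∎

The instances $I_m$ and $I_M$ have the same costs, and the same rewards through block $J_m$. Thus $f_1,\dots,f_m$ have the same law in both, and we may take all expectations in $I_M$. Competitiveness on $I_m$ gives $\sum_{l\le m}V_l\,\mathbf Ef_l\ge V_m/\gamma-A$, that is,
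$$\frac1\gamma\le n^{-m}+\sum_{l\le m}n^{l-m}\,\mathbf Ef_l .$$
Summing over $m\le M$ and using Lemma 11,
$$\frac M\gamma\le1+\frac n{n-1}(n+L_1+2)\le n+L,\qquad\text{where } L=2L_1+7. \tag{9}$$
This is the first inequality of Theorem 2. The second follows from $M\ge n\Gamma(\varepsilon)-1$. The argument used no restriction on the player's information, except that future rewards are unknown. ∎

### 7.3 Proof of Theorem 3

**Lemma 12.** *For stochastic costs and $\beta=1$, there is a constant $C=C(c)$ such that, for $0<\varepsilon\le\varepsilon'\le1-c$,*
$$\Gamma(\varepsilon)-\Gamma(\varepsilon')\le C\ln\frac{\ln(1/\varepsilon)}{\ln(1/\varepsilon')}. \tag{10}$$
*For $0<\varepsilon\le(1-c)/8$, with an absolute constant in the $O(1)$,*
$$\Gamma(\varepsilon)=\log_2\frac{\ln(1/\varepsilon)}{\ln\frac e{1-c}}+\ln\frac1c+O(1). \tag{11}$$

*Proof.* For $x\ge1$, let $s=1-U(x)$ and $z(x)=\ln(1/s)$. Then
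$$1-U(x+1)=1-(1-s)e^s=s^2\int_0^1ve^{sv}\,dv .$$
The integral increases from $1/2$ to $1$ as $s$ goes from $0$ to $1$. Hence $z(x+1)-2z(x)$ lies in $[0,\ln2]$ and is increasing in $x$. For integers $j\ge0$, it follows that
$$2^jz(x)\le z(x+j)\le2^j\big(z(x)+\ln2\big),\qquad z'(x+j)\ge2^jz'(x), \tag{12}$$
where the derivatives are taken at noninteger $x$.

On $[1,2]$ we have $U(x)=ce^{(x-1)(1-c)}$, so $z'\ge c$ there. By (12), $z'/z\ge c/(z(2)+\ln2)$ at every noninteger $x>1$. Integrating from $\Gamma(\varepsilon')$ to $\Gamma(\varepsilon)$ gives (10).

Let $k_0\ge1$ be the first integer with $U(k_0)\ge1/2$. The recursion gives
$$\ln\frac{U(k_0)}c=k_0-1-\sum_{k=1}^{k_0-1}U(k).$$
The terms of the sum are below $1/2$ and grow by a factor of at least $e^{1/2}$, so the sum is less than $2$. Thus $k_0=\ln(1/c)+O(1)$.

If $c\ge1/2$, then $z(k_0)=\ln\frac1{1-c}$. Otherwise $\ln2\le z(k_0)\le3\ln2$. In both cases $z(k_0)$ is within an absolute factor of $\ln\frac e{1-c}$, and $\ln 2\le z(k_0)\le\ln(1/\varepsilon)$. By (12), $2^jz(k_0)\le z(k_0+j)\le2^{j+1}z(k_0)$. This proves (11). ∎

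The second statement of Theorem 3 is (11) with $\varepsilon=B^{-\delta}$.

For the upper bound on $\gamma^*$, apply Theorem 1 with the same $\varepsilon$. The additive loss is $B^{1-\delta}/(c\,\Gamma(\varepsilon))+B^{1/2+o(1)}$. This is at most $B^{1-\delta}$ for large $B$, because $\Gamma(\varepsilon)\to\infty$. Hence $\gamma^*\le\Gamma(B^{-\delta})$.

For the lower bound, fix $\delta'\in(0,\delta)$. Apply Theorem 2 with
$$\varepsilon=B^{-\delta'},\qquad A=B^{1-\delta},\qquad n=\lceil(\ln\ln B)^2\rceil .$$
By (11), $M=O((\ln\ln B)^3)$, so $n^{M+1}=B^{o(1)}$. The hypotheses therefore hold for large $B$. Using (10),
$$\gamma^*\ge\Gamma(B^{-\delta'})-o(1)\ge\Gamma(B^{-\delta})-C\ln(\delta/\delta')-o(1).$$
Letting $\delta'\uparrow\delta$ completes the proof. ∎

### 7.4 Proof of Theorem 4

**Part (a).** Use the construction of Section 7.2 for stochastic costs, with $\varepsilon=B^{-\delta/2}$, $A=B^{1-\delta}$ and $n=\lceil(\ln\ln B)^2\rceil$. Fix an integer $k\ge1$ and let $m_0=kn$, so that $t_{m_0}=U(k)$. For large $B$ we have $m_0<M<K$.

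Replace one unused action by an action $0$ that costs $1$ and pays $V_{m_0}/B$ in every round. For $m_0\le m\le M$, let $I'_m$ be the instance whose only other rewards are those of the blocks $m_0+1,\dots,m$. Lemma 11 still applies, because action $0$ costs at least $c$.

All these instances agree through round $\lfloor U(k)H\rfloor$. Let $\pi$ be the probability that the player completes that round.

The instance $I'_{m_0}$ is fully stochastic, and it has $\mathrm{OPT}\ge V_{m_0}\lfloor B\rfloor/B$. Action $0$ is always played at most $B$ times. If the player completes round $\lfloor U(k)H\rfloor$, the budget allows at most $((1-U(k))B+1)/(1-c)$ plays of it in the whole game. Since $A/V_{m_0}\to0$, consistency gives
$$\lambda\le1-\pi+\frac{1-U(k)}{1-c}+o(1). \tag{13}$$

For $m>m_0$, action $0$ contributes at most $V_{m_0}$ on $I'_m$. Taking expectations in $I'_M$, competitiveness gives
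$$\frac1\gamma\le n^{-m}+n^{m_0-m}+\sum_{m_0<l\le m}n^{l-m}\,\mathbf Ef_l .$$
The sum $\sum_{l>m_0}f_l$ is zero unless the player completes round $\lfloor U(k)H\rfloor$. Summing over $m$ as in (9), we obtain $(M-m_0)/\gamma\le2+(n+L)\pi$. By (11), $(M-m_0)/n=(1+o(1))\log_2\ln B$, so
$$\frac{\log_2\ln B}{\gamma}\le\pi+o(1).$$
Add this to (13). Since $U(k)\to1$ as $k\to\infty$, the stated inequality follows.

For the converse, recall that for fixed $c$ and $K\le B^{o(1)}$, the algorithm PrimalDualBwK of Badanidiyuru et al. (2018) has regret at most $B^{1/2+o(1)}$ on every fully stochastic instance. Run it with probability $\lambda$, and run Relay.BwK($B^{-\delta}$) otherwise. For large $B$, the resulting algorithm is $\lambda$-consistent and $\big(\Gamma(B^{-\delta})/(1-\lambda),\,B^{1-\delta}\big)$-competitive.

**Part (b).** Let one action cost $1$ and always pay $\eta=B^{-\delta/2}$. Let all other actions cost $c$ and pay nothing. This instance is fully stochastic.

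Let $\pi$ be the probability that the player completes round $\tau_0=\lceil(B+H)/2\rceil$. On that event, the expensive action is played at most $(B-c\tau_0)/(1-c)\le B/2$ times. The regret is therefore at least $\pi\eta(\lfloor B\rfloor-B/2)$, and $1$-consistency gives $\pi=O(B^{-\delta/2})$.

Now change the instance so that the cheap actions pay $1$ after round $\tau_0$. The probability $\pi$ is unchanged. We have $\mathrm{OPT}\ge\lfloor H\rfloor-\tau_0=\Omega(B)$, while the gain is at most $\eta B+\pi H=O(B^{1-\delta/2})$. ∎
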